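\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\veps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\outlier}{\mathrm{outlier}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Analysis of Local Search for Robust Clustering Problems Using a Sliding Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local search for $k$-median and $k$-means with penalties ($k$-MedP/$k$-MeaP) and with outliers ($k$-MedO/$k$-MeaO). Wang, M\"ohring, Wu, Xu and Zhang proved the ratios $3+\veps$ and $9+\veps$ for the penalty versions, and the same ratios for the outlier versions when extra points may be discarded. We give a short, self-contained proof of these results. The usual multi-swap analysis treats small and large groups of centers separately and combines two kinds of test swaps with suitable weights. We instead place the centers on a cycle and slide a window around it, which gives $k$ unweighted test swaps defined by one formula. The outlier versions then follow by restricting the point set, without any further test swaps. The proof also lowers the factor by which the multi-swap algorithm violates the outlier constraint from $O(\frac{k^2}{\veps}\log(n\delta))$ to $O((k+\frac1\veps)\log(n\delta))$.
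\end{abstract}

\section{Introduction}

The $k$-median and $k$-means problems ask for $k$ centers that minimize the sum of the distances, or of the squared distances, from the data points to their nearest centers. A few noisy points can dominate either sum. Robust formulations therefore let a solution discard points, either at a price or up to a quota.

\begin{definition}[$k$-Median/$k$-Means with Penalties/Outliers]
The input contains a set $\cX$ of $n$ points and a positive integer $k$. In the median problems, centers come from a finite set $\cF$, $d$ is a metric on $\cX\cup\cF$, and $r=1$. In the means problems, $\cX\subseteq\mathbb R^D$, centers come from $\mathbb R^D$, $d$ is the Euclidean distance, and $r=2$. A solution consists of a set $S$ of at most $k$ centers and a set $P\subseteq\cX$ of discarded points. Its connection cost is $\sum_{x\in\cX\setminus P}\min_{s\in S}d(x,s)^r$.

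In $k$-MedP/$k$-MeaP, each point has a penalty $p_x\ge0$, and we minimize the connection cost plus $\sum_{x\in P}p_x$. In $k$-MedO/$k$-MeaO, we minimize the connection cost subject to $|P|\le z$ for a given integer $z$.
\end{definition}

For the ordinary problems, multi-swap local search has ratio $3+\veps$ for $k$-median \citep{arya} and $9+\veps$ for $k$-means \citep{kanungo}. \citet{gt} have simplified the analysis for $k$-median. With penalties, \citet{hkk} have obtained the ratio $3+\veps$ for $k$-MedP, and \citet{zhang} the ratio $25+\veps$ for $k$-MeaP.

With outliers, plain local search has an unbounded ratio \citep{fkrs}. \citet{gklmv} have therefore designed a variant that discards more than $z$ points. We call $|P|/z$ the outlier blowup, and an $(a,b)$-approximation is one with ratio $a$ and blowup $b$. \citet{wang} have shown that the ratios $3+\veps$ and $9+\veps$ hold both for the standard algorithm with penalties and for this variant with outliers. Their two main theorems are the subject of this paper; see Table~\ref{tab}.

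Other algorithms discard fewer points. \citet{guo} obtain a $(3+\veps,O(1/\veps))$-approximation for $k$-MedO by tuning a uniform penalty. With no blowup, \citet{kls} obtain constant ratios by iterative rounding, and \citet{jiang} obtains $9+\veps$ for $k$-MeaO by a primal-dual method combined with dynamic programming. These results do not analyze the algorithm of \citet{gklmv}.

\begin{table}[ht]
\centering\small
\caption{Guarantees of the two local search algorithms.}\label{tab}
\vspace{2mm}
\begin{tabular}{|l|c|c|c|}
\hline
Reference & Problem & Ratio & Outlier blowup\\ \hline
\citet{hkk} & $k$-MedP & $3+\veps$ & --\\ \hline
\citet{zhang} & $k$-MeaP & $25+\veps$ & --\\ \hline
\citet{gklmv} & $k$-MedO, $k$-MeaO & $17+\veps$, $274+\veps$ & $O(k\log(n\delta)/\veps)$\\ \hline
\citet{wang} & $k$-MedP, $k$-MeaP & $3+\veps$, $9+\veps$ & --\\
 & $k$-MedO, $k$-MeaO & $5+\veps$, $25+\veps$ & $O(k\log(n\delta)/\veps)$\\
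 & $k$-MedO, $k$-MeaO & $3+\veps$, $9+\veps$ & $O(k^2\log(n\delta)/\veps)$\\ \hline
This paper & $k$-MedP, $k$-MeaP & $3+\veps$, $9+\veps$ & --\\
 & $k$-MedO, $k$-MeaO & $5+\veps$, $25+\veps$ & $O(k\log(n\delta)/\veps)$\\
 & $k$-MedO, $k$-MeaO & $3+\veps$, $9+\veps$ & $O((k+1/\veps)\log(n\delta))$\\ \hline
\end{tabular}
\end{table}

\subsection{Our techniques}

Let $S$ be locally optimal under swaps of at most $\rho$ centers, and let $S^*$ be optimal. The simplest earlier multi-swap analysis we know is that of \citet{gt}. It takes a map $\phi:S^*\to S$ and groups the centers by their image. A group of size at most $\rho$ is swapped as a whole. A group of size $m>\rho$ is tested with $m(m-1)$ single swaps, each of weight $1/(m-1)$. Each case needs its own lemma. The same construction appears in \citet{wang}, who go through it once for penalties and again for outliers, and in later work such as \citet{beretta}. We simplify this scheme in two ways.

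\emph{One family of swaps.} We lay the groups end to end on a cycle and swap inside a window of $\rho+1$ consecutive positions, regardless of where groups begin or end. Only the group at the last position can cause a problem, and retaining one center repairs it. Each center of $S^*$ enters in $\rho$ windows, and each center of $S$ leaves in at most $\rho+1$. This gives the factor $1+1/\rho$ with no weights and no distinction between small and large groups.

\emph{No separate analysis for outliers.} Delete the points discarded by the algorithm or by the optimum. On the remaining points, the algorithm's centers are an approximate local optimum of the ordinary problem, so the bound already proved applies.

The other ingredients come from earlier work. Reassignment through $\phi$ is from \citet{kanungo} and \citet{gt}, and Lemma~\ref{lem:cluster} reproves their estimates, the Euclidean one in a linear form. Applying that estimate to \emph{adapted clusters}, which omit the discarded points, is the idea of \citet{wang}. Writing penalties as truncated costs is standard (see e.g.\ \citealp{guo}). The count of outliers, and the idea of discarding the optimal outliers in a test move, are due to \citet{gklmv}. The closest precedent we know for the window is the averaging over interval swaps of \citet{afs} for mobile facility location. There the intervals amortize movement costs, and centers are still classified by the sizes of their groups.

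\subsection{Our contributions}

We prove the following two theorems for every fixed $\veps>0$. The first is Theorem~1.3 of \citet{wang}.

\begin{theorem}\label{thm:penalty}
Multi-swap local search (Algorithm~\ref{alg:penalty}) achieves the ratio $3+\veps$ for $k$-MedP and the ratio $9+\veps$ for $k$-MeaP.
\end{theorem}

The second is their Theorem~1.4, with a smaller blowup in part (ii). Here $\delta$ is the largest distance between a point and a candidate center, under the scaling conventions of Section~\ref{sec:outlier-alg}.

\begin{theorem}\label{thm:outlier}
Outlier-based local search (Algorithm~\ref{alg:outlier}) achieves
\begin{itemize}
\item[\rm(i)] with single swaps, the ratios $5+\veps$ for $k$-MedO and $25+\veps$ for $k$-MeaO, with outlier blowup $O(\frac k\veps\log(n\delta))$;
\item[\rm(ii)] with multi-swaps, the ratios $3+\veps$ for $k$-MedO and $9+\veps$ for $k$-MeaO, with outlier blowup $O((k+\frac1\veps)\log(n\delta))$.
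\end{itemize}
\end{theorem}

In part (ii), \citet{wang} have $k^2/\veps$ in place of $k+1/\veps$. A tighter count of their swap weights would already give $k/\veps$. The remaining gain comes from the window.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the notation and proves the one geometric lemma we need. Section~\ref{sec:penalty} introduces the window and treats penalties. Section~\ref{sec:outlier} deduces the results for outliers, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The models}\label{sec:models}

Write $\Delta(x,c):=d(x,c)^r$ and $\Delta(x,T):=\min_{c\in T}\Delta(x,c)$. The connection cost of $(T,P)$ is
\[
\cost(T,P):=\sum_{x\in\cX\setminus P}\Delta(x,T).
\]
In the penalty versions each point takes its cheaper option, so a center set $T$ has value
\[
\cost(T):=\sum_{x\in\cX}c_x(T),\qquad\text{where } c_x(T):=\min\{p_x,\Delta(x,T)\}.
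\]
We allow $p_x=\infty$, so the ordinary problems are a special case. The optimal value of the problem at hand is $\OPT$.

The algorithms choose centers from a finite candidate set $\cC$ with $|\cC|\ge k$. For the median problems, $\cC=\cF$ and we put $\hat\veps=0$. For the means problems, $\cC$ is any \emph{$\hat\veps$-approximate centroid set} \citep{mat}, which means that
\[
\min_{c\in\cC}\sum_{x\in N}\Delta(x,c)\le(1+\hat\veps)\min_{c\in\mathbb R^D}\sum_{x\in N}\Delta(x,c)
\qquad\text{for all }N\subseteq\cX.
\]
The averages of all $\lceil1/\hat\veps\rceil$-tuples of data points form such a set of polynomial size. Indeed, as a center for $N$, the average of $\ell$ independent uniform samples from $N$ has expected cost $1+1/\ell$ times the minimum \citep{inaba}.

Take an optimal solution, replace each center by the best candidate for its cluster, and add candidates until there are exactly $k$. We call the result $(S^*,P^*)$ the \emph{reference solution}. It discards the same points as the optimum, and its connection cost is larger by a factor of at most $1+\hat\veps$.

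Fix an integer $\rho\ge1$. A \emph{neighbor} of a $k$-set $S\subseteq\cC$ is a $k$-set $T\subseteq\cC$ with $|T\setminus S|\le\rho$. In particular, $S$ is its own neighbor. We write $s(x)$ for a center of $S$ nearest to $x$, and set
\[
\lambda:=1+\frac1\rho,\qquad \alpha:=1+2\lambda=3+\frac2\rho,\qquad \kappa:=\Big\lceil\frac k\rho\Big\rceil .
\]

\subsection{A technical lemma}

The next lemma bounds the cost of sending a whole cluster to a single center of $S$.

\begin{lemma}\label{lem:cluster}
For every $k$-set $S\subseteq\cC$, every $N\subseteq\cX$ and every $o\in\cC$, there is a center $t\in S$ with
\[
\sum_{x\in N}\big(\Delta(x,t)-\Delta(x,S)\big)\le
\begin{cases}
\sum_{x\in N}2\Delta(x,o) & \text{if } r=1,\\[3pt]
\sum_{x\in N}\big((2+\alpha)\Delta(x,o)+\Delta(x,S)/\alpha\big) & \text{if } r=2.
\end{cases}
\]
\end{lemma}

\begin{proof}
For $r=1$, let $t$ be a center of $S$ nearest to $o$. Then $d(x,t)\le d(x,o)+d(o,s(x))\le2d(x,o)+d(x,s(x))$.

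For $r=2$, assume $N\ne\emptyset$, move the origin so that $\sum_{x\in N}x=0$, and let $t$ be a shortest vector in $S$. With all sums taken over $x\in N$,
\begin{align*}
\sum\big(\|x-t\|^2-\|x-s(x)\|^2\big)
&=\sum\big(\|t\|^2-\|s(x)\|^2+2\langle x,s(x)\rangle\big)\\
&\le\sum\big(2\|x\|^2+2\langle x,s(x)-x\rangle\big)\\
&\le\sum\big((2+\alpha)\|x\|^2+\|s(x)-x\|^2/\alpha\big).
\end{align*}
Finally, $\sum\|x\|^2\le\sum(\|x\|^2+\|o\|^2)=\sum\|x-o\|^2$.
\end{proof}

\section{Local search for $k$-MedP and $k$-MeaP}\label{sec:penalty}

We state the standard algorithm with a step parameter $\eta\in[0,1)$. The choice $\eta=0$ gives an exact local optimum, and $\eta>0$ gives the usual polynomial-time version.

\begin{algorithm}[ht]
\caption{Multi-swap local search}\label{alg:penalty}
\begin{algorithmic}[1]
\STATE Start from any $k$-set $S\subseteq\cC$.
\WHILE{a cheapest neighbor $T$ of $S$ has $\cost(T)<(1-\eta)\,\cost(S)$}
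\STATE $S:=T$.
\ENDWHILE
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\subsection{The analysis}

The following combinatorial lemma supplies all our test swaps. The sets $S$ and $S^*$ may intersect.

\begin{lemma}[Sliding window]\label{lem:window}
Let $|S|=|S^*|=k>\rho$, and let $\phi:S^*\to S$ be any map. We can number $S=\{s_1,\dots,s_k\}$ and $S^*=\{o_1,\dots,o_k\}$ so that the sets
\[
A_i:=\{s_i,\dots,s_{i+\rho}\},\quad
B_i:=\{o_i,\dots,o_{i+\rho-1}\},\quad
T_i:=(S\setminus A_i)\cup B_i\cup\{\phi(o_{i+\rho})\},
\]
with indices modulo $k$, satisfy $o\in B_i$ or $\phi(o)\in T_i$ for every $i$ and every $o\in S^*$.
\end{lemma}

\begin{proof}
Number $S^*$ so that each nonempty set $\phi^{-1}(s)$ occupies a block of consecutive indices, and give $s$ the first index of that block. Give the unused indices to the other centers of $S$.

Suppose $\phi(o)\notin T_i$. Then $\phi(o)=s_j$ for some $j$ with $i\le j\le i+\rho$, and $\phi(o)\ne\phi(o_{i+\rho})$. So the block of $o$ starts at $j$ and ends before $i+\rho$. Hence $o\in B_i$.
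\end{proof}

For example, let $k=7$ and $\rho=3$, with blocks $\{1,2\}$, $\{3,4,5,6\}$ and $\{7\}$. The first window removes $s_1,\dots,s_4$ and adds $o_1,o_2,o_3$. It ends inside the second block, so it puts back $s_3=\phi(o_4)$.

We now bound the cost of an approximate local optimum. All our ratios follow from this bound.

\begin{theorem}\label{thm:gap}
Let $\theta\ge0$, and let $S\subseteq\cC$ be a $k$-set with $\cost(T)\ge\cost(S)-\theta$ for all neighbors $T$. For any $k$-set $S^*\subseteq\cC$ and any $P^*\subseteq\cX$, put $\cost_c^*:=\cost(S^*,P^*)$ and $\cost_p^*:=\sum_{x\in P^*}p_x$. Then
\[
\cost(S)\le\alpha^r\,\cost_c^*+r\,\big(\lambda\,\cost_p^*+\kappa\theta\big).
\]
\end{theorem}

\begin{proof}
If $\rho\ge k$, then $S^*$ is a neighbor and $\cost(S)\le\cost_c^*+\cost_p^*+\theta$. So assume that $\rho<k$ and that $\cost_p^*$ is finite. Let $o(x)$ be a center of $S^*$ nearest to $x$.

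\smallskip\noindent\emph{The map.}
For $o\in S^*$, let $\phi(o)\in S$ be the center given by Lemma~\ref{lem:cluster} for $o$ and the adapted cluster $\{x\notin P^*: o(x)=o,\ \Delta(x,S)<p_x\}$. For $x\notin P^*$, put
\[
e_x:=c_x\big(\{\phi(o(x))\}\big)-c_x(S)\ge0 .
\]
If $\Delta(x,S)\ge p_x$, then $e_x=0$. Otherwise $c_x(S)=\Delta(x,S)$ and $e_x\le\Delta(x,\phi(o(x)))-\Delta(x,S)$. Summing Lemma~\ref{lem:cluster} over the adapted clusters therefore gives
\begin{equation}\label{eq:E}
E:=\sum_{x\notin P^*}e_x\le
\begin{cases}
2\,\cost_c^* & \text{if } r=1,\\
(2+\alpha)\,\cost_c^*+\cost(S)/\alpha & \text{if } r=2.
\end{cases}
\end{equation}

\smallskip\noindent\emph{The swaps.}
Apply Lemma~\ref{lem:window} to $\phi$. We have $|T_i|\le k$ and $|T_i\setminus S|\le\rho$. Padding $T_i$ with centers of $S$ gives a neighbor of no greater cost, so $\cost(T_i)\ge\cost(S)-\theta$. With $[\,\cdot\,]$ denoting an indicator, every point satisfies
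\[
c_x(T_i)-c_x(S)\le
\begin{cases}
[o(x)\in B_i]\,\big(\Delta(x,S^*)-c_x(S)\big)+[s(x)\in A_i]\,e_x & \text{if } x\notin P^*,\\[2pt]
[s(x)\in A_i]\,\big(p_x-c_x(S)\big) & \text{if } x\in P^*.
\end{cases}
\]
Indeed, a point $x\notin P^*$ with $o(x)\in B_i$ can use $o(x)$, and $e_x\ge0$. Any other point can keep $s(x)$ unless $s(x)\in A_i$. In that event it pays its penalty if $x\in P^*$, and otherwise uses $\phi(o(x))$, which lies in $T_i$ by Lemma~\ref{lem:window}.

\smallskip\noindent\emph{The sum.}
Each $o(x)$ lies in exactly $\rho$ of the sets $B_i$, and each $s(x)$ in exactly $\rho+1$ of the sets $A_i$. Summing over all $i$ and $x$, and using $c_x(S)\ge0$ for $x\in P^*$, we get
\[
-k\theta\le\rho\,\big(\cost_c^*-\cost(S)\big)+(\rho+1)\big(E+\cost_p^*\big).
\]
Thus $\cost(S)\le\cost_c^*+\lambda E+\lambda\,\cost_p^*+\kappa\theta$. For $r=1$, substituting \eqref{eq:E} proves the theorem. For $r=2$, substituting \eqref{eq:E} and using $\alpha=1+2\lambda$ gives
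\[
\frac{1+\lambda}{\alpha}\,\cost(S)\le(1+\lambda)\,\alpha\,\cost_c^*+\lambda\,\cost_p^*+\kappa\theta .
\]
Multiply by $\alpha/(1+\lambda)$, which is less than $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Let $\veps\le1/2$, and take $\rho=\lceil1/\veps\rceil$, $\hat\veps\le\veps$ and $0\le\eta\le\veps/(3\kappa)$. Apply Theorem~\ref{thm:gap} to the output $S$ and the reference solution, with $\theta=\eta\,\cost(S)$. Since $r\lambda\le\alpha^r$ and $r\kappa\eta\le\veps$,
\[
\cost(S)\le\frac{1+\veps}{1-\veps}\,(3+2\veps)^r\,\OPT=\big(3^r+O(\veps)\big)\OPT .
\]
Rescaling $\veps$ gives the stated ratios. For $\eta=\veps/(3\kappa)$, each iteration examines $(k|\cC|)^{O(\rho)}$ neighbors and multiplies the cost by less than $1-\eta$, so the running time is polynomial in the input length.
\end{proof}

With $\theta=0$, Theorem~\ref{thm:gap} also gives the separate coefficients for connection and penalty costs in Theorems~3.4 and~3.5 of \citet{wang}. For $k$-MedP these are $\alpha$ and $\lambda$, as here. For $k$-MeaP they are $(\alpha+\hat\veps)^2$ and $(\alpha+\hat\veps)\lambda$. With an $(\hat\veps/3)$-approximate centroid set, we obtain the smaller values $(1+\hat\veps/3)\alpha^2$ and $2\lambda$.

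\section{Local search for $k$-MedO and $k$-MeaO}\label{sec:outlier}

\subsection{The algorithm}\label{sec:outlier-alg}

Let $\outlier(T,P)$ consist of the $z$ points of $\cX\setminus P$ farthest from $T$, or of all these points if fewer than $z$ remain. Fix $\eta\in(0,1)$. Given the current solution $(S,P)$, to \emph{try} a center set $T$ is to move to $(T,P\cup\outlier(T,P))$ if this solution costs less than $(1-\eta)\,\cost(S,P)$. Algorithm~\ref{alg:outlier} is the algorithm of \citet{gklmv} in the multi-swap form of \citet{wang}, who write $\veps/q$ for $\eta$.

\begin{algorithm}[ht]
\caption{Outlier-based local search}\label{alg:outlier}
\begin{algorithmic}[1]
\STATE Start from any $k$-set $S\subseteq\cC$ and $P:=\outlier(S,\emptyset)$.
\REPEAT
\STATE Try $S$.
\STATE Try a neighbor $T$ of $S$ that minimizes $\cost(T,P\cup\outlier(T,P))$.
\UNTIL{neither step makes a move}
\RETURN $(S,P)$
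\end{algorithmic}
\end{algorithm}

A bound involving $\log(n\delta)$ needs a unit of length. Our results hold under either of the following conventions.
\begin{itemize}
\item[(a)] Every nonzero distance between a point and a candidate center is at least $1$.
\item[(b)] As in \citet{wang}, $\OPT\ge1$. In this case we halt as soon as the cost falls below $1$, since the solution is then cheaper than the optimum.\footnote{The iteration count of \citet{wang} needs this halting rule too, although it is not stated there. For $k$-MedO on the line with $k=z=1$, $\cF=\{0,-1\}$, points $4,2,1,\dots,2^{3-n}$ and $\eta\le1/2$, the algorithm would otherwise discard all $n$ points, while $\delta=5$.}
\end{itemize}
Under both conventions, a move is made only when the current cost is at least $1$.

\subsection{The analysis}

We first count the discarded points and then bound the cost.

\begin{theorem}\label{thm:count}
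Algorithm~\ref{alg:outlier} makes at most $1+\eta^{-1}\ln(n\delta^r)$ moves and discards $O(z\eta^{-1}\log(n\delta))$ points.
\end{theorem}

\begin{proof}
Just before move $m$, the cost is at least $1$ and at most $(1-\eta)^{m-1}n\delta^r\le e^{-\eta(m-1)}n\delta^r$. The initialization and each move discard at most $z$ points.
\end{proof}

\begin{theorem}\label{thm:ratio}
Suppose that $(1+r\kappa)\eta<1$ and that the loop of Algorithm~\ref{alg:outlier} ends at $(S,P)$ because neither step makes a move. Then for every $k$-set $S^*\subseteq\cC$ and every $P^*\subseteq\cX$ with $|P^*|\le z$,
\[
\cost(S,P)\le\frac{\alpha^r}{1-(1+r\kappa)\eta}\,\cost(S^*,P^*).
\]
\end{theorem}

\begin{proof}
Let $V:=\cost(S,P)$. For any center set $T$, the best choice of at most $z$ further points to discard is $\outlier(T,P)$. Hence every neighbor $T$ of $S$, including $S$ itself, satisfies
\[
\cost(T,P\cup P^*)\ \ge\ \cost(T,P\cup\outlier(T,P))\ \ge\ (1-\eta)V\ \ge\ \cost(S,P\cup P^*)-\eta V .
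\]
So Theorem~\ref{thm:gap} applies, with $\theta=\eta V$, to the instance with point set $\cX\setminus(P\cup P^*)$ and infinite penalties. Comparing with the solution of that instance which opens $S^*$ and discards nothing, we obtain
\[
(1-\eta)V\le\cost(S,P\cup P^*)\le\alpha^r\,\cost(S^*,P\cup P^*)+r\kappa\eta V .
\]
The claim follows because $\cost(S^*,P\cup P^*)\le\cost(S^*,P^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outlier}]
Let $\veps\le1/2$, $\hat\veps\le\veps$ and $\eta=\veps/(3\kappa)$, so that $(1+r\kappa)\eta\le\veps$. If the algorithm halts early under convention (b), its cost is below $\OPT$. Otherwise Theorem~\ref{thm:ratio}, applied to the reference solution, gives the ratio $\frac{1+\veps}{1-\veps}\alpha^r=\alpha^r+O(\veps)$. By Theorem~\ref{thm:count}, the blowup is $O(\frac\kappa\veps\log(n\delta))$.

For (i), take $\rho=1$, so that $\alpha=5$ and $\kappa=k$. For (ii), take $\rho=\lceil1/\veps\rceil$, so that $\alpha\le3+2\veps$ and $\kappa\le\veps k+1$. Rescale $\veps$ in both cases.
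\end{proof}

\section{Conclusions}\label{sec:concl}

The local search guarantees for all four robust problems follow from Theorem~\ref{thm:gap}, whose proof adds up $k$ shifts of one window. With infinite penalties, the same proof gives the classical locality bounds $3+2/\rho$ for $k$-median and $(3+2/\rho)^2$ for $k$-means, relative to the best $k$ candidates. Lemma~\ref{lem:window} holds for every map $\phi$ and does not involve distances, so it may also shorten other analyses that now treat small and large groups separately.

\begin{thebibliography}{99}

\bibitem[Ahmadian et al.(2013)]{afs}
S.~Ahmadian, Z.~Friggstad, and C.~Swamy. Local-search based approximation algorithms for mobile facility location problems. In \emph{Proceedings of SODA}, 2013. arXiv:1301.4478.

\bibitem[Arya et al.(2004)]{arya}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM Journal on Computing}, 33(3):544--562, 2004.

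\bibitem[Beretta et al.(2023)]{beretta}
L.~Beretta, V.~Cohen-Addad, S.~Lattanzi, and N.~Parotsidis. Multi-swap $k$-means++. In \emph{Proceedings of NeurIPS}, 2023. arXiv:2309.16384.

\bibitem[Friggstad et al.(2019)]{fkrs}
Z.~Friggstad, K.~Khodamoradi, M.~Rezapour, and M.~R. Salavatipour. Approximation schemes for clustering with outliers. \emph{ACM Transactions on Algorithms}, 15(2), 2019. arXiv:1707.04295.

\bibitem[Guo et al.(2020)]{guo}
X.~Guo, J.~Kulkarni, S.~Li, and J.~Xian. Consistent $k$-median: Simpler, better and robust. arXiv:2008.06101, 2020.

\bibitem[Gupta and Tangwongsan(2008)]{gt}
A.~Gupta and K.~Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

\bibitem[Gupta et al.(2017)]{gklmv}
S.~Gupta, R.~Kumar, K.~Lu, B.~Moseley, and S.~Vassilvitskii. Local search methods for $k$-means with outliers. \emph{Proceedings of the VLDB Endowment}, 10(7):757--768, 2017.

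\bibitem[Hajiaghayi et al.(2012)]{hkk}
M.~Hajiaghayi, R.~Khandekar, and G.~Kortsarz. Local search algorithms for the red-blue median problem. \emph{Algorithmica}, 63(4):795--814, 2012.

\bibitem[Inaba et al.(1994)]{inaba}
M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{Proceedings of SoCG}, 1994.

\bibitem[Jiang(2026)]{jiang}
T.~Jiang. A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117, 2026.

\bibitem[Kanungo et al.(2004)]{kanungo}
T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Computational Geometry}, 28(2--3):89--112, 2004.

\bibitem[Krishnaswamy et al.(2018)]{kls}
R.~Krishnaswamy, S.~Li, and S.~Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In \emph{Proceedings of STOC}, 2018.

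\bibitem[Matou\v{s}ek(2000)]{mat}
J.~Matou\v{s}ek. On approximate geometric $k$-clustering. \emph{Discrete \& Computational Geometry}, 24(1):61--84, 2000.

\bibitem[Wang et al.(2020)]{wang}
Y.~Wang, R.~H. M\"ohring, C.~Wu, D.~Xu, and D.~Zhang. Outliers detection is not so hard: Approximation algorithms for robust clustering problems using local search techniques. arXiv:2012.10884, 2020.

\bibitem[Zhang et al.(2019)]{zhang}
D.~Zhang, C.~Hao, C.~Wu, D.~Xu, and Z.~Zhang. Local search approximation algorithms for the $k$-means problem with penalties. \emph{Journal of Combinatorial Optimization}, 37(2):439--453, 2019.

\end{thebibliography}

\end{document}
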